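# The Communication Cost of Variational Inferencing and Majority on Arbitrary Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to an absolute constant factor and for every connected network, the number of bits needed for distributed mean-field inferencing in a Boltzmann machine with normalized weights. Each of $V$ sensors holds one binary reading, links are point-to-point, and silence carries no information. Every sensor must learn the means of $H$ hidden variables to root-mean-square error $\epsilon$, where $\epsilon$ is below an absolute constant and $H\log(1/\epsilon)\le V$. We show that the worst-case cost is
$$\Theta\Big(HV\log\frac1\epsilon+H\sum_{r=H}^{V}N(r)\Big),$$
where $N(r)$ is the number of balls of radius $r$ needed to cover the network. The lower bound holds for randomized protocols with unlimited interaction, and one pass up and down a spanning tree attains it. The same proof shows that the randomized communication complexity of majority on any connected network is $\Theta(\sum_{r=1}^V N(r))$.

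## 1 Introduction

Many sensor network tasks ask for the posterior distribution of a few hidden variables, given readings scattered over the network. Mukherjee and Kargupta [1] study this problem for Boltzmann machines. Their algorithm, VIDE, computes one distributed average per hidden variable and then solves the mean-field equations locally. They bound its error and estimate its energy consumption. Their experiments suggest that the communication per node barely grows with the network.

This paper asks how little communication *any* algorithm can use. For normalized weights, the answer depends on the topology through a single sum of covering numbers. For fixed $H$ and fixed small error, this sum decides exactly which networks allow a bounded cost per node.

In that setting the total cost always lies between orders $V$ and $V\log V$, so a lower bound that loses a logarithm says nothing. We must show that every distance scale requires its own communication, although all scales share the same links. We must also find one choice of weights that is hard at all scales together.

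Section 2 defines the problem, and Section 3 reviews earlier work. Section 4 collects the tools. Section 5 gives the algorithm. Section 6 analyzes it and proves the matching lower bound. Section 7 treats scalability, unrestricted weights and majority, and Section 8 concludes.

## 2 Motivation and Problem Definition

Suppose that many sensors each hold weak evidence about the class of a target. The decision then rests on a long weighted sum. The sensors might fill a field, line a pipeline, or follow an irregular system of corridors. We want to know what each layout costs.

Let $G$ be a connected graph with $V\ge2$ nodes, and let node $v$ hold $x_v\in\{0,1\}$. Hidden variable $i$ has the *field*
$$\phi_i=\theta_{i0}+\sum_v\theta_{i,v}x_v ,\qquad 1\le i\le H .$$
The mean-field equations are $\mu=\sigma(J\mu+\phi)$. Here $\sigma$ is the logistic function and $J$ holds the couplings between hidden variables. The matrix $J$ may be symmetric, or triangular as in [1]. If $J=0$, then $\mu$ is the exact posterior mean.

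We call the machine *normalized* if $\sum_{i,v}\theta_{i,v}^2\le H$ and $J$ has spectral norm at most $3$. The first condition says that a typical field fluctuates by $O(1)$ on random readings. Since $\sigma'\le1/4$, the second makes $\mu$ unique and gives
$$\|\Delta\mu\|\le\|\Delta\phi\|.\tag{1}$$

**Protocols.** All nodes know $G$, the machine and a shared random string. Each node runs a sequential program. A step sends a bit on a chosen link, waits for the next bit on a chosen link, or halts with an output. Links preserve order. On every input, all nodes must halt and every bit sent must be read. As in [2], a node cannot test for silence. The *cost* is the expected number of bits sent, maximized over inputs.

VIDE is such a protocol whenever the order of its updates is independent of the readings.

**Minimum Communication Problem.** A protocol has *accuracy* $\epsilon$ if, on every input, the output of every node $u$ satisfies
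$$\mathbb E\|\mu^{(u)}-\mu\|^2\le\epsilon^2H .$$
A relative error of $\epsilon$, the measure used in [1], implies this. Let $B(G,H,\epsilon)$ be the least cost of accuracy $\epsilon$, in the worst case over normalized machines. The problem is to determine $B(G,H,\epsilon)$.

Let $N(r)$ be the least number of balls of radius $r$, in hop distance, that cover $G$. We write
$$\Lambda_H=\sum_{r=H}^{V}N(r).$$
Logarithms are to base 2 unless written $\ln$. Implied constants are absolute, and we do not optimize them.

## 3 Related Work

VIDE is built on the averaging algorithm of Mehyar et al. [3]. The energy estimate in [1, Theorem 6.6] comes from inverting an upper bound on the error of that algorithm, so it does not constrain other algorithms.

Topology-dependent communication bounds go back to Tiwari [4]. Chattopadhyay, Radhakrishnan and Rudra [5,6] treat general graphs by combining two-party bounds over many cuts. Their bounds are in general tight up to logarithmic factors. Kowshik and Kumar [7] study zero-error block computation of threshold functions. They obtain optimal schemes on trees and a factor-two approximation on complete graphs.

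Yang, Grover and Kar [8] study Gaussian sums on trees and obtain tight rates as the distortion vanishes. They show that distortions accumulate, and Theorem 4.1(c) below is a version of that principle. Jayaram and Woodruff [9] aggregate sketches with randomized rounding, at a cost per link that is logarithmic in the diameter. Our algorithm also uses randomized rounding. Its tree draws on ideas from concave-cost aggregation [10] and shallow-light trees [11].

The closest lower bounds concern the coin problem in data streams. Braverman, Garg and Woodruff [12] show that computing the majority of $n$ random bits in one pass needs $\Omega(\log n)$ bits of memory. Braverman et al. [13] prove $\Omega((\log n)/k)$ for $k$ passes, together with a direct sum for up to $n^c$ instances when $k<\log n$. Communication versions of the problem are studied in [14,15]. The two chain-rule sums in our Theorem 6.3 are modeled on the information measure of [13]. In network terms, a stream is a path or a ring traversed in a fixed order. We know of no earlier constant-factor bound for majority on arbitrary graphs.

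This paper makes the following contributions:

- It determines $B(G,H,\epsilon)$ up to a constant factor on every connected network, for small $\epsilon$ and $H\log(1/\epsilon)\le V$.
- For fixed small $\epsilon$, it obtains the same order for arbitrary weights, when $J=0$ and the error is averaged over uniform readings.
- It determines the randomized and deterministic communication complexity of majority on every connected network, up to a constant factor.

## 4 Background

### 4.1 Transcripts Across a Cut

For a set $A$ of nodes, let $\Pi_A$ list the strings carried, in each direction, by the links between $A$ and its complement. Let $|\Pi_A|$ be their total length. We write $\mathrm{Ent}$ for entropy and $I$ for mutual information.

**Theorem 4.1** *Consider a deterministic protocol with independent readings $X_v$.*

*(a) Given $\Pi_A$, the readings inside and outside $A$ are independent. The runs of the nodes in $A$ are determined by $(X_A,\Pi_A)$.*

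*(b) $\mathrm{Ent}(\Pi_A)\le\mathbb E|\Pi_A|$. If $\Pi_A$ is empty on one input, it is empty on all inputs.*

*(c) Let $S=\sum_v s_v(X_v)$, and let $S_Q$ be the part of this sum over $Q$. If a node outside the disjoint sets $Q_1,\dots,Q_n$ outputs $\hat S$, then*
$$\mathbb E(S-\hat S)^2\ge\sum_j\mathbb E\,\mathrm{Var}(S_{Q_j}\mid\Pi_{Q_j}).$$

**Proof** Call two values of $\Pi_A$ compatible if, on each directed link, one string is a prefix of the other. Suppose that $\Pi_A(x)$ and $\Pi_A(x')$ are compatible. Run the protocol on the input that equals $x$ on $A$ and $x'$ elsewhere.

By induction on the steps, nodes in $A$ follow their runs on $x$, and the other nodes follow their runs on $x'$. Indeed, a bit read across the cut occupies a position present in both transcripts, and there they agree. All nodes halt, so these runs are completed. All bits sent are read, so $\Pi_A(x)=\Pi_A(x')$, and the mixed input has this transcript too.

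Hence each event $\{\Pi_A=\pi\}$ is a product set, and (a) follows. We have also shown that distinct values of $\Pi_A$ are incompatible. Thus independent infinite random strings, one per directed link, extend at most one value. This gives Kraft's inequality $\sum_\pi2^{-|\pi|}\le1$, and (b) follows.

For (c), condition on all the $\Pi_{Q_j}$ and on the readings outside $\bigcup_jQ_j$. Replacing $X_{Q_j}$ by any value consistent with $\Pi_{Q_j}$ changes no run outside $Q_j$. Therefore $\hat S$ is constant, the $X_{Q_j}$ are independent, and each has its conditional law given $\Pi_{Q_j}$ alone. Their variances add. $\square$

### 4.2 Covering Numbers

Fix a root $o$ and an integer $1\le H\le V$. Put
$$\ell_k=3^kH,\qquad u_k=\ell_kN(\ell_k),\qquad U=\sum_{k\ge0:\ \ell_k\le V}u_k .$$

For $r\le V$ we have $N(r)\le2V/r$. To see this, take a maximal set of nodes at mutual distances greater than $r$. The balls of radius $\lfloor r/2\rfloor$ around them are disjoint, and each has at least $r/2$ nodes. So every term of $U$ is at most $2V$. Since $N$ is nonincreasing,
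$$\tfrac12\Lambda_H\le U\le2V+\tfrac32\Lambda_H.\tag{2}$$

The next section presents the algorithm.

## 5 Inferencing Along a Spanning Tree

Let $\theta_v=(\theta_{1,v},\dots,\theta_{H,v})$. Give node $v$ the *load* $w_v=1+V\|\theta_v\|^2/H$, so that the loads sum to at most $2V$. The algorithm uses the spanning tree that Theorem 6.1 provides for these loads. Put $\delta=\epsilon\sqrt{H/V}$.

**Algorithm 1** (for node $v$)

1. Receive from each child an integer vector and a list of unprocessed readings. Let $z_v\in\mathbb Z^H$ be the sum of the vectors. Merge the lists and add $x_v$.
2. If the list has at least $H$ entries, or if $v=o$, treat it as a *batch*. Compute $\sum_u\theta_ux_u/\delta$ over the batch. Round each coordinate to an adjacent integer, independently and without bias. Add the result to $z_v$ and empty the list.
3. If $v\ne o$, send the list to the parent. Also send the index of $z_v$ among all the values that $z_v$ can take.
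4. If $v=o$, estimate $\phi_i$ by $\theta_{i0}+\delta z_{o,i}$ and solve the mean-field equations. Round the solution to multiples of $\epsilon/2$ and broadcast it down the tree.

The batches and the message lengths do not depend on the readings.

## 6 Analysis

We first bound the cost of Algorithm 1. Sections 6.2–6.5 develop the lower bound, and Section 6.6 combines the two.

### 6.1 Cost of the Algorithm

**Theorem 6.1** *For any positive loads of total at most $2V$, there is a spanning tree rooted at $o$ such that*
$$\sum_e\log(1+W_e/H)=O(V+\Lambda_H),$$
*where $W_e$ is the total load below link $e$.*

**Proof** It suffices to route all load to $o$ by any flow of this cost. The cost is concave and nondecreasing, so it is minimized at a vertex of the flow polyhedron. Such a vertex is supported on a spanning tree. By subadditivity, we may charge repeated uses of a link separately.

Let $\tau_k$ be the least number of nodes in a tree that contains $o$ and comes within distance $\ell_k$ of every node. Joining the centers of a covering gives
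$$\tau_k\le(2\ell_k+1)N(\ell_k)\le3u_k.$$
For $1\le j\le\lfloor\log V\rfloor$, let $k_j$ be the least $k\ge0$ with $\tau_k\le V/2^j$, and let $F_j$ be a tree attaining $\tau_{k_j}$. The last of these trees is $\{o\}$. Let $F_0$ be any spanning tree.

Stage $j$ moves the load from $F_j$ to $F_{j+1}$. Cut an Euler tour of $F_j$, ending at $o$, into parts of length $\ell=\ell_{k_{j+1}}$, of which the last may be shorter. Move the load to the end of its part, and from there along a shortest path to $F_{j+1}$.

This makes at most $4V/2^j$ uses of links, and each unit of load takes at most $2\ell$ steps. By concavity, the stage costs at most
$$\frac{4V}{2^j}\log\big(1+2^j3^{k_{j+1}}\big)=O\Big(\frac V{2^j}(1+j+k_{j+1})\Big).$$
Finally, $k<k_j$ holds exactly when $V/2^j<\tau_k$, and this forces $\ell_k<V$. Hence
$$\sum_jk_jV/2^j\le2\sum_{\ell_k\le V}\tau_k\le6U,$$
and (2) completes the proof. $\square$

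**Theorem 6.2** *Let the machine be normalized, with $H\le V$ and $\epsilon\le1/2$. In Algorithm 1, the root estimates each field with mean squared error at most $\epsilon^2/2$. The algorithm has accuracy $\epsilon$ and costs $O(HV\log(1/\epsilon)+H\Lambda_H)$ bits.*

**Proof** There are at most $2V/H$ batches, and each adds variance at most $\delta^2/4$ to each field. This proves the first claim. By (1), the final root-mean-square error is at most $\epsilon/\sqrt2+\epsilon/4<\epsilon$.

Now fix $v\ne o$. Let $W$ be the load of its subtree, and let $A$ be the set of nodes batched there. Let $\Theta_A$ be the matrix with columns $\theta_u$, $u\in A$, and let $s_1,\dots,s_H$ be its singular values, padded with zeros. Then $|A|\le W$ and $\sum_i s_i^2\le HW/V$.

The vector $\Theta_Ax_A/\delta$ lies in a fixed ellipsoid with semi-axes $s_i\sqrt W/\delta$. The subtree has at most $W/H$ batches. So the unit cube centered at $z_v$ lies within distance $\rho=\sqrt H(1+W/H)$ of this ellipsoid.

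Comparing support functions shows that all these cubes lie in an ellipsoid with squared semi-axes $2(s_i^2W/\delta^2+\rho^2)$. The mean of these numbers is at most $2(W^2/(H\epsilon^2)+\rho^2)$. The unit ball of $\mathbb R^H$ has volume at most $(2\pi e/H)^{H/2}$. By the inequality of arithmetic and geometric means, $z_v$ therefore takes at most
$$\big(9(1+W/H)/\epsilon\big)^H$$
values.

The list has fewer than $H$ bits, and the broadcast uses $O(H\log(1/\epsilon))$ bits per link. Summing over the tree with Theorem 6.1 gives the cost. $\square$

### 6.2 Information Across Scales

In Sections 6.2–6.5 the readings are independent and uniform.

*Layer* $t$ is the set of nodes at distance $t$ from $o$. A *slab of order $k$* consists of the layers in $(j\ell_k,(j+1)\ell_k]$, for an integer $j\ge0$. No slab contains $o$. A slab $D$ of order $k\ge1$ consists of three slabs of order $k-1$, and we write $D^\circ$ for the middle one.

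**Theorem 6.3** *If a deterministic protocol sends $\mathcal C$ bits in expectation, then*
$$\sum_{k\ge1}\ \sum_{D\text{ of order }k}\ell_{k-1}\,I(X_{D^\circ};\Pi_D)\le2\,\mathcal C .$$

**Proof** Let $\Pi_t$ be the transcript between layers $t$ and $t+1$. These cuts share no links, so $\sum_t\mathrm{Ent}(\Pi_t)\le\mathcal C$ by Theorem 4.1(b).

Let $D$ consist of the layers $(s,s+3\ell]$. For each of the $\ell$ integers $p\in[s,s+\ell)$, put $q=p+2\ell$. The layers $(p,q]$ contain $D^\circ$. Moreover, $\Pi_D$ is determined by $\Pi_p$, $\Pi_q$ and the readings outside these layers. By Theorem 4.1(a),
$$I(X_{D^\circ};\Pi_D)\le I(X_{D^\circ};\Pi_p)+I(X_{D^\circ};\Pi_q\mid\Pi_p).\tag{3}$$
We sum (3) over all $D$ and $p$.

Fix $p$. At most one slab of each order uses this $p$, and each such slab lies in the first third of every larger one. Their middle thirds are therefore disjoint. By independence of the readings, their first terms in (3) sum to at most $\mathrm{Ent}(\Pi_p)$.

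Now fix $q$, and put $h(t)=\mathrm{Ent}(\Pi_q\mid\Pi_t)$ for $t\le q$. By Theorem 4.1(a), conditioning also on the readings in layers up to $t$ does not change $h(t)$. Those readings and $\Pi_t$ determine every $\Pi_{t'}$ with $t'\le t$. Hence $h$ is nonincreasing, and
$$I(X_{D^\circ};\Pi_q\mid\Pi_p)\le h(p)-h(s+2\ell).$$
Each slab that uses this $q$ lies in the last third of every larger one. So the intervals $(p,s+2\ell)$ are disjoint, and the second terms sum to at most $\mathrm{Ent}(\Pi_q)$. $\square$

### 6.3 Cells and Covering Numbers

A *cell of order $k$* is a connected component of a slab of order $k$ that meets the outermost layer of the slab. Any two cells are nested or disjoint. Every cell contains a *crossing path*, which has one node in each layer of the slab: start in the outermost layer and walk toward $o$. Let $n_k$ be the number of cells of order $k$.

At a single scale there may be far fewer cells than covering balls, as in a grid. The next theorem shows that the total shortfall over all scales is only $O(V)$.

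**Theorem 6.4** $\ \Lambda_H=O\big(V+\sum_k\ell_kn_k\big)$.

**Proof** Put $K=3^5$ and $\ell=\ell_k$. Cover $G$ with $N(\ell)$ balls of radius $\ell$. Each ball meets at most three slabs of order $k$. We can therefore choose a residue class of slab indices modulo $K$ whose slabs meet at most $3N(\ell)/K$ of the balls.

Let $Y$ be the union of the cells of order $k$ in the chosen slabs. Walking toward $o$, every node reaches $Y\cup\{o\}$ within $K\ell$ steps. Let $Z$ be a maximal subset of $Y$ with mutual distances greater than $2(K+1)\ell$ in $G$. Every node is then within $9K\ell$ of $Z\cup\{o\}$.

At most $n_k$ points of $Z$ are alone in their cells. For any other $z\in Z$, the cell of $z$ has nodes at all distances $0,1,\dots,K\ell$ from $z$. Covering these nodes takes at least $K/3$ of the balls, and each of those balls meets a chosen slab. By the separation of $Z$, no ball is used in this way for two points. Thus
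$$N(9K\ell)\le1+n_k+9N(\ell)/K^2 .$$
Multiplying by $9K\ell=\ell_{k+7}$ gives
$$u_{k+7}\le3^7(\ell_k+\ell_kn_k)+u_k/3.$$
The first seven terms of $U$ total at most $14V$. Summing over the remaining terms gives $\frac23U=O(V+\sum_k\ell_kn_k)$. Now apply (2). $\square$

### 6.4 Choice of the Weights

A protocol may ignore any region that contributes little to the variance of a field. We must therefore give each region a share of the variance that reflects the communication it is meant to force.

Go through the cells in decreasing order. Whenever a cell meets no path chosen so far, choose a crossing path in it. Call this path a *track*, and give it the order of the cell. The tracks are disjoint.

Every cell of order $j$ meets exactly one track of order at least $j$, which we call *its* track. Existence is clear from the construction. Uniqueness follows by downward induction: if a track of higher order meets the cell, then the cell lies in a cell of order $j+1$, and the track is that cell's track.

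A track of order $k$ is the track of exactly $3^{k-j}$ cells of order $j$, for each $j\le k$. These cells form a complete ternary tree.

Put $b_k=\lfloor\log_3(k+1)\rfloor$ and $a_k=3^{b_k}$, so that $(k+1)/3<a_k\le k+1$. Divide each track of order $k$ into *stretches* of $a_kH$ consecutive nodes. In each stretch, assign the first $H$ nodes to the hidden variables $1,\dots,H$, and give them the weight $\alpha_v=a_k$. Define
$$\xi_v=2X_v-1,\qquad S_i=\sum_{v\text{ assigned to }i}\alpha_v\xi_v .$$

Let $f_k$ be $3^k$ times the number of tracks of order $k$. Then $\sum_kf_k\le V/H$, and every $S_i$ has variance
$$M=\sum_ka_kf_k .$$

For a cell $Q$, let $S_{i,Q}$ be the part of $S_i$ over $Q$, and let $m(Q)$ be its variance. If $Q$ has positive order, let $Q^\circ$ be its part in the middle third of its slab, and define $m(Q^\circ)$ in the same way. Neither number depends on $i$, because the $H$ weighted nodes of a stretch lie in one cell of order 0.

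Suppose that $Q$ has order $j$ and its track has order $k$. We use three terms:

- The *value* of $Q$ is $3^j$.
- $Q$ is *relevant* if $j\ge b_k$. Its track then contributes $a_k3^j$ to $m(Q)$.
- $Q$ is *balanced* if $j>b_k$ and $m(Q^\circ)\ge m(Q)/200$.

**Theorem 6.5** *(a) $\Lambda_H=O(V+HM)$.*

*(b) The cells contained in a relevant cell $Q$ have total value at most $3m(Q)$.*

*(c) The balanced cells have total value at least $M/5-6V/H$.*

**Proof** (a) Counting cells by their tracks gives
$$\sum_j\ell_jn_j=H\sum_k(k+1)f_k\le3HM.$$
Now apply Theorem 6.4.

(b) Let $Q$ have order $j$, and let its track have order $k$. The cells in $Q$ with the same track have total value $(j+1)3^j\le3a_k3^j$. Any other track that meets $Q$ has some order $k'<j$ and lies inside $Q$. Its cells have total value $(k'+1)3^{k'}\le3a_{k'}3^{k'}$. In both cases the bound is three times the contribution of the track to $m(Q)$.

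(c) Fix a track of order $k$, and let $F$ be its cell of order $k$. Descend its ternary tree from $F$, uniformly at random, to order $b_k$. A given cell of order $j$ is visited with probability $3^{j-k}$.

At a cell $Q$, let the three children have variances $p_1m(Q)$, $p_2m(Q)$ and $p_3m(Q)$, so that $p_1+p_2+p_3\le1$. For the random child $Q'$,
$$\mathbb E\ln\frac{m(Q)}{3m(Q')}=-\tfrac13\ln(27p_1p_2p_3)\ge0 .$$
If $Q$ is not balanced, then $27p_1p_2p_3\le27/800<e^{-3}$, and this expectation exceeds 1.

The last cell of the descent has variance at least $3^{b_k}$. So the logarithms along the descent sum to at most $\ln(m(F)/3^k)$. It follows that the unbalanced cells of this track with order above $b_k$ have total value at most $3^k\ln(m(F)/3^k)$.

For different tracks of order $k$, the cells $F$ are disjoint. We use concavity, and then the inequality $\ln y\le s+ye^{-s}$ with $s=k/2+5$. The unbalanced value of all these tracks together is at most
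$$f_k\ln(M/f_k)\le f_k(k/2+5)+Me^{-k/2-5}.$$
Their cells of order above $b_k$ have total value $(k-b_k)f_k$. Also $k/2-b_k\ge(k+1)/4-1$ and $\sum_ke^{-k/2-5}<1/50$. So the balanced cells have total value at least
$$\sum_kf_k\Big(\frac{k+1}4-6\Big)-\frac M{50}\ \ge\ \frac M5-\frac{6V}H.\qquad\square$$

### 6.5 Error Versus Communication

**Theorem 6.6** *Suppose that the root of a randomized protocol outputs estimates with*
$$\sum_i\mathbb E(S_i-\hat S_i)^2\le HM/24000.$$
*Then the expected number of bits sent is at least*
$$\frac H{9600}\Big(\frac{HM}{10}-6V\Big).$$

**Proof** Fix the random string. Let $\mathcal C$ be the expected number of bits, and put $e_i=\mathbb E(S_i-\hat S_i)^2$. Call a relevant cell $Q$ *lost for $i$* if
$$\mathbb E\,\mathrm{Var}(S_{i,Q}\mid\Pi_Q)>m(Q)/800 .$$
The maximal such cells are disjoint. By Theorem 4.1(c), the numbers $m(Q)$ over these cells sum to at most $800e_i$. By Theorem 6.5(b), all the cells lost for $i$ have total value at most $2400e_i$.

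Let $Q$ be balanced and not lost for $i$. Write
$$m=m(Q),\qquad m^\circ=m(Q^\circ),\qquad T=S_{i,Q^\circ},\qquad Z=\mathbb E[S_{i,Q}\mid\Pi_Q].$$
We have $\mathbb E[TS_{i,Q}]=m^\circ$ and $\mathbb E(S_{i,Q}-Z)^2\le m^\circ/4$. The Cauchy–Schwarz inequality gives $\mathbb E[TZ]\ge m^\circ/2$. Since $Z$ is a function of $\Pi_Q$ and $\mathbb EZ^2\le m$, a second application gives
$$\mathbb E\big(\mathbb E[T\mid\Pi_Q]\big)^2\ge\frac{(m^\circ)^2}{4m}\ge\frac{m^\circ}{800}.$$

Let $v$ range over the nodes of $Q^\circ$ assigned to $i$. Then $(\mathbb E[T\mid\Pi_Q])^2\le m^\circ\sum_v(\mathbb E[\xi_v\mid\Pi_Q])^2$. Pinsker's inequality gives $\mathbb E(\mathbb E[\xi_v\mid\Pi_Q])^2\le2I(X_v;\Pi_Q)$. Therefore
$$\sum_vI(X_v;\Pi_Q)\ge1/1600.\tag{4}$$

Let $D$ be the slab of $Q$. Every link leaving $Q$ leaves $D$, so $\Pi_Q$ is part of $\Pi_D$. Different pairs $(Q,i)$ in this slab involve disjoint sets of independent readings. Hence $I(X_{D^\circ};\Pi_D)$ is at least the sum of the left sides of (4) over these pairs.

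For a cell of order $j$, the factor $\ell_{j-1}$ is $H/3$ times its value. Theorems 6.3 and 6.5(c) now give
$$2\,\mathcal C\ge\frac H3\cdot\frac1{1600}\sum_{i=1}^H\Big(\frac M5-\frac{6V}H-2400e_i\Big).$$
This inequality is linear in $\mathcal C$ and the $e_i$. Averaging it over the random string completes the proof. $\square$

### 6.6 Energy Analysis

We can now prove the main result.

**Theorem 6.7** *There is an absolute constant $\epsilon_0>0$ with the following property. For every connected network, every $H\ge1$ and every $0<\epsilon\le\epsilon_0$ with $H\log(1/\epsilon)\le V$,*
$$B(G,H,\epsilon)=\Theta\big(HV\log(1/\epsilon)+H\Lambda_H\big).$$
*The lower bound holds for a machine with $J=0$, even if cost and error are averaged over uniform readings.*

**Proof** The upper bound is Theorem 6.2. For the lower bound we use two machines with $J=0$.

*First machine.* Put $b=\lfloor\frac12\log(1/\epsilon)\rfloor$. Give each hidden variable bias $0$ and $b$ nodes of its own, with weights $2^{-1},\dots,2^{-b}$. The $2^b$ possible values of $\mu_i$ are at least $2^{-b}/6$ apart.

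By Markov's inequality, any node can decode these $b$ readings from its output with an error probability whose average over $i$ is at most $144\cdot4^b\epsilon^2\le1/4$. By Fano's inequality, its output carries at least $H(3b/4-1)\ge Hb/2+1$ bits of information about the readings, provided $\epsilon_0$ is small.

The node's own reading supplies at most one bit. By Theorem 4.1(b), its links carry at least $Hb/2$ bits in expectation. The total cost is therefore $\Omega(HV\log(1/\epsilon))$.

*Second machine.* If $M=0$, then $\Lambda_H=O(V)$ and we are done. Otherwise put $\theta_{i,v}=\alpha_v/\sqrt M$ when $v$ is assigned to $i$, and $\theta_{i,v}=0$ otherwise. Choose the biases so that $\phi_i=S_i/(2\sqrt M)$. This machine is normalized, and $\mathbb E\phi_i^4\le1$.

For a constant $R$, let the root truncate its output to $[\sigma(-R),\sigma(R)]$ and apply $\sigma^{-1}$, obtaining $\hat\phi$. We have $\sigma'\ge e^{-R}/4$ on $[-R,R]$. Truncating $\phi_i$ to that interval changes it by at most $R^{-2}$ in mean square. Hence
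$$\sum_i\mathbb E(\phi_i-\hat\phi_i)^2\le2H\big(16e^{2R}\epsilon^2+R^{-2}\big).$$
Choose $R$ large and then $\epsilon_0$ small. The estimates $\hat S_i=2\sqrt M\hat\phi_i$ then satisfy the hypothesis of Theorem 6.6. By Theorem 6.5(a), the cost is at least $cH\Lambda_H-c'HV$ for absolute constants $c,c'>0$.

The larger of the two costs is at least any convex combination of them. A combination that gives a small constant weight to the second proves the theorem. $\square$

The energy model of [1] charges the same amount $E_L$ for each unit of communication. Taking that unit to be a bit, the least possible energy is $\Theta\big(E_LH(V\log(1/\epsilon)+\Lambda_H)\big)$ under the hypotheses of Theorem 6.7.

## 7 Consequences

### 7.1 Scalability

Fix $H$ and $\epsilon\le\epsilon_0$. By Theorem 6.7, a family of networks allows a bounded average cost per node, for all normalized machines, exactly when $\Lambda_1=O(V)$. Three examples follow by inserting the covering numbers.

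| Network | Order of $N(r)$ | Optimal bits per node |
|---|---|---|
| Square grid | $1+V/r^2$ | $\Theta(H\log(1/\epsilon))$ |
| Path or ring | $V/r$ | $\Theta(H\log(V/(H\epsilon)))$ |
| Grid strip of width $w\le\sqrt V$ | $1+V/(r\min(r,w))$ | $\Theta(1+(\log V)/w)$, for $H=1$ and fixed $\epsilon$ |

Thus the scalability suggested in [1] is achievable on a strip precisely when its width is at least of order $\log V$.

### 7.2 Unrestricted Weights

The normalization can be dropped for uniform readings. We separate large weights from small ones, as is customary for threshold functions [16].

**Theorem 7.1** *Let $J=0$, $H\le V$ and $\epsilon\le1/2$, and let the weights be arbitrary. If the error is averaged over uniform readings, then accuracy $\epsilon$ costs $O(HV/\epsilon^4+H\Lambda_H)$ bits.*

For fixed $\epsilon\le\epsilon_0$, this matches the lower bound of Theorem 6.7.

**Proof** Let $n$ be a sufficiently large integer of order $\epsilon^{-4}$. For each $i$, call the $n$ weights of largest modulus heavy, and send their readings to the root. This costs at most $nHV$ bits.

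Let $s_i$ be the Euclidean norm of the remaining weights. If $s_i=0$, the root knows $\phi_i$. Otherwise divide these weights by $s_i$. Run the upward pass of Algorithm 1 on the rescaled weights, with parameter $1/n$. The root obtains $\hat\phi_i$ with
$$\Pr\big(|\hat\phi_i-\phi_i|>s_i/\sqrt n\big)\le1/n.$$

For every $t$ we also have $\Pr(|\phi_i-t|\le s_i/\sqrt n)=O(1/\sqrt n)$. If all heavy weights have modulus at least $s_i/\sqrt n$, this is the Erdős–Littlewood–Offord inequality. Otherwise every remaining weight has modulus below $s_i/\sqrt n$, and it follows from the Berry–Esseen theorem. Hence
$$\mathbb E|\sigma(\hat\phi_i)-\sigma(\phi_i)|=\int\sigma'(t)\Pr(t\text{ lies between }\phi_i\text{ and }\hat\phi_i)\,dt=O(1/\sqrt n)\le\epsilon^2/2 .$$
The mean squared error is no larger. The root rounds and broadcasts as before. $\square$

### 7.3 Majority

**Theorem 7.2** *On every connected network, computing the majority of the readings at a designated node, with error probability at most $1/3$ on every input, costs $\Theta(\Lambda_1)$ bits. A deterministic protocol attains this bound.*

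**Proof** Take the designated node as the root, and put $H=1$. Note that $\Lambda_1\ge V$. For the upper bound, send exact counts up the tree of Theorem 6.1 with unit loads.

For the lower bound, first consider a node $v\ne o$. By Theorem 4.1, for each random string either $v$ communicates on every input, or the output ignores $x_v$. Since $v$ is pivotal on some input, the second case has probability at most $2/3$. So the cost is $\Omega(V)$. By Theorem 6.5(a), we may now assume that $V$ is large and that $M\ge V$.

We use the majority protocol to estimate $S_1$. Each weighted node copies its sign $\xi_v$ to the rest of its stretch, using fewer than $V$ bits in all. The signs on the tracks now sum to $S_1$.

Let $R$ be a large constant. Reserve any set $Y$ of $y=\lceil R\sqrt M\rceil$ nodes, which is possible because $M=O(V\log V)$. Give the nodes outside $Y$ and outside the tracks fixed signs with sum 0 or 1. The sum $S'$ of all signs outside $Y$ satisfies
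$$\mathbb E(S_1-S')^2\le1+y\max_v\alpha_v=o(M).$$

By presetting the signs in $Y$, one run of the majority protocol compares $S'$ with any threshold in $\{-y,-y+2,\dots,y\}$. Use $O(R^2)$ evenly spaced thresholds, and repeat each comparison $O(\log R)$ times. The root obtains an estimate $\hat S\in[-y,y]$. With probability at least $1-R^{-4}$, it is within $\sqrt M/R$ of the truncation of $S'$ to that interval. Since $\mathbb ES_1^4\le3M^2$,
$$\mathbb E(S_1-\hat S)^2=O(M/R^2)+o(M).$$

For large $R$, Theorem 6.6 applies. So a constant number of runs costs $\Omega(M)-O(V)$ bits. Together with the bound $\Omega(V)$, this shows that one run costs $\Omega(M+V)=\Omega(\Lambda_1)$. $\square$

**Remark.** The worst-case error requirement in Theorem 7.2 cannot be replaced by error on uniform inputs, which is the setting of [12,13]. Attach a path of $V/\sqrt{\log V}$ nodes to the center of a star. Then $\Lambda_1=\Omega(V\sqrt{\log V})$. Yet on uniform inputs the star alone gives the correct majority with probability $1-o(1)$, using $O(V)$ bits. This is why the weights of Section 6.4 depend on the network.

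## 8 Conclusion and Future Work

This paper has determined how far the communication of VIDE can be reduced for normalized Boltzmann machines, when $\epsilon\le\epsilon_0$ and $H\log(1/\epsilon)\le V$. On every connected network, the optimum is given by a sum of covering numbers. Interaction and the use of links outside a well-chosen spanning tree save at most a constant factor. The same sum gives the communication complexity of majority.

Our results do not settle the optimal cost for very large weights with worst-case readings. They also do not cover links with unequal energy costs, or synchronized nodes that can signal by silence. These are natural directions for further work.
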